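\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,natbib,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Alg}{\textsc{LqgOpt}\xspace}
\newcommand{\Sys}{\textsc{SysId}\xspace}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Gcl}{\mathcal{G}^{cl}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\hM}{\hat{\mathbf{M}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of the Regret Bound for Adaptive Control\\ in the Linear Quadratic Gaussian (LQG) Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
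\maketitle

\begin{abstract}
We revisit adaptive control of an unknown, partially observed linear system with Gaussian noise and convex quadratic cost. Lale, Azizzadenesheli, Hassibi and Anandkumar gave a regret bound of $\tilde\OO(\sqrt T)$ for their optimistic algorithm \Alg. We give a short, self-contained proof of their theorem for the same algorithm. One completion of squares for the true system replaces their twelve-term regret decomposition, and neither optimism nor closed-loop excitation is used to bound the regret. Their theorem allows a warm-up that is polynomial in $\log T$ and in the reciprocal of an excitation parameter $\sigma_c$. We show that $\sigma_c$ is always polynomially small in $T$, so that a warm-up of length $\sqrt T$ is within this allowance. We also give an example in which a warm-up polynomial in $\log T$ alone leads to nearly linear regret.
\end{abstract}

\section{Introduction}

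An adaptive controller has to learn a dynamical system while paying for every input it applies. Inputs that are good for learning are usually bad for the cost, so the agent must trade \emph{exploration} against \emph{exploitation}. Its performance over $T$ steps is measured by \emph{regret}, the cost it pays in excess of the optimal average cost.

For fully observed linear systems, \citet{abbasi2011regret} obtained $\tilde\OO(\sqrt T)$ regret through optimism in the face of uncertainty. Partial observation adds a difficulty: an error in the model corrupts both the feedback gain and the state estimate.

\citet{lale2020adaptive} carried optimism over to this setting with the algorithm \Alg. Their main theorem gives $\tilde\OO(\sqrt T)$ regret after a warm-up whose length is polynomial in $\log T$, in a history length $H$, and in the problem parameters. One of these parameters is $1/\sigma_c$, where $\sigma_c$ measures excitation under the optimal controller. Their proof splits the regret into twelve terms using the Bellman equation of the optimistic model. It also needs a covering argument for closed-loop excitation, perturbation theory for singular value factors and pseudo-inverses, and stability and regret estimates from a companion paper \citep{lale2020regret}.

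\textbf{Contributions:} We prove that theorem by a shorter route. Beyond textbook facts, the proof cites only two concentration inequalities. It has three steps.
\begin{enumerate}
\item Up to a fluctuation of size $\tilde\OO(\sqrt T)$, the regret equals a weighted sum of \emph{squared} differences between the applied inputs and the optimal ones.
\item The controller of any model within $\epsilon$ of the truth applies inputs within $\tilde\OO(\epsilon)$ of the optimal ones, after a short transient.
\item After $T_w$ warm-up steps, every model in every confidence set has $\epsilon=\tilde\OO(T_w^{-1/2})$.
\end{enumerate}
The regret is therefore $\tilde\OO(T_w+T/T_w)$. Table~\ref{tab} compares this with earlier results.

We take $T_w$ of order $\sqrt T$, which is not polylogarithmic in $T$. The original warm-up is not polylogarithmic either: a dimension count shows that $1/\sigma_c$ grows at least like a power of $T$ for every system (Lemma~\ref{lem:sigma}). The same count shows that our warm-up has the polynomial form required by the original theorem. We do not claim the stronger statement obtained by deleting $\sigma_c$ from that polynomial. Proposition~\ref{prop:lower} shows that it is false when the confidence radii are computed from the data.

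\begin{table}[h]
\centering
\caption{Regret bounds for partially observed systems with cost $y^\top Qy+u^\top Ru$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
\textbf{Work} & \textbf{Algorithm} & \textbf{Regret} & \textbf{Cost} & \textbf{Closed-loop excitation}\\
\midrule
\citet{athrey2023} & \textsc{Lqg-Naive} & $\sqrt T$ & $Q\succ0$ & Injected\\
\citet{liu2026} & Moment fitting & $\sqrt T$ (expected) & $Q\succ0$ & Injected\\
\midrule
\citet{lale2020regret} & \textsc{ExpCommit} & $T^{2/3}$ & $Q\succeq0$ & Not used\\
\citet{lale2020adaptive} & \Alg & $\sqrt T$ & $Q\succeq0$ & Assumed\\
\textbf{This work} & \Alg & $\sqrt T$ & $Q\succeq0$ & Not used\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $\sigma_j(\cdot)$ for the $j$th singular value and $\dagger$ for the pseudo-inverse. The system is
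\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,
\]
with $x_t\in\R^n$, $y_t\in\R^m$, $u_t\in\R^p$ and independent noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, $z_t\sim\mathcal N(0,\sigma_z^2I)$. The agent sees $y_t$, chooses $u_t$ and pays $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, where $Q\succeq0$ and $R\succ0$. With $J_*$ the optimal long-run average cost,
\[
\reg(T)=\sum_{t=0}^T(c_t-J_*).
\]

Let $P$ and $\Sigma$ be the stabilizing solutions of the Riccati equations
\begin{align}
P&=C^\top QC+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA,\label{eq:dare}\\
\Sigma&=\sigma_w^2I+A\Sigma A^\top-A\Sigma C^\top(C\Sigma C^\top+\sigma_z^2I)^{-1}C\Sigma A^\top.\nonumber
\end{align}
Put $\Psi=R+B^\top PB$ and $\Sigma_e=C\Sigma C^\top+\sigma_z^2I$, and define
\[
K=\Psi^{-1}B^\top PA,\qquad L=\Sigma C^\top\Sigma_e^{-1},\qquad F=AL,\qquad \bar A=A-FC.
\]
As in \citet{lale2020adaptive}, the system starts from $x_0\sim\mathcal N(0,\Sigma)$. The Kalman predictor of the true system starts at $\hat x_0=0$, has innovations $e_t=y_t-C\hat x_t$, and can be written in two ways:
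\begin{align}
\hat x_{t+1}&=A\hat x_t+Bu_t+Fe_t &&\text{(innovations form)}\label{eq:innov}\\
&=\bar A\hat x_t+Bu_t+Fy_t &&\text{(predictor form).}\label{eq:pred}
\end{align}
Its error obeys
\begin{equation}\label{eq:err}
x_{t+1}-\hat x_{t+1}=\bar A(x_t-\hat x_t)+w_t-Fz_t,
\end{equation}
which does not involve the inputs. So under every policy the $e_t$ are the same i.i.d.\ $\mathcal N(0,\Sigma_e)$ sequence, independent of the agent's own randomness. Let $\mathcal F_t$ be generated by that randomness and $e_0,\dots,e_t$. Then $y_t$, $u_t$ and $\hat x_{t+1}$ are $\mathcal F_t$-measurable.

The optimal input is $-K(\hat x_t+Le_t)$ \citep{astrom1970}. Our analysis follows the \emph{input error} $v_t=u_t+K(\hat x_t+Le_t)$, in terms of which \eqref{eq:innov} reads
\begin{equation}\label{eq:closed}
\hat x_{t+1}=(A-BK)(\hat x_t+Le_t)+Bv_t.
\end{equation}

A \emph{model} is a quadruple such as $\Theta=(A,B,C,L)$. The distance $\|\Theta-\Theta'\|$ is the largest of the four spectral-norm distances. A change of basis acts by $S\Theta=(SAS^{-1},SB,CS^{-1},SL)$. We keep the three assumptions of \citet{lale2020adaptive}.

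\begin{assumption}\label{as:1}
The system is minimal of order $n$, $\rho(A)<1$, and $\|A^k\|\le\Phi(A)\rho(A)^k$ for all $k\ge0$ and some finite $\Phi(A)$.
\end{assumption}

\begin{assumption}\label{as:2}
$\Theta$ lies in a known set $\mathcal S$. For each member of $\mathcal S$, the matrix $A'$ is stable, $(A',C')$ is observable, and $(A',B')$ and $(A',F')$ are controllable.
\end{assumption}

\begin{assumption}\label{as:3}
Throughout $\mathcal S$ we have $\|A'-B'K'\|\le\rho<1$, $\|A'-F'C'\|\le\upsilon<1$, $\|P'\|\le D$, $\|K'\|\le\Gamma$ and $\|L'\|\le\zeta$.
\end{assumption}

Since $[F,AF,\dots]=A[L,AL,\dots]$ has rank $n$, the matrix $A$ is invertible. For a failure probability $\delta\in(0,1)$ and a history length $H$, put
\[
\ell=H+\log(T/\delta),\qquad \gamma=\tfrac12\bigl(1+\max\{\rho,\upsilon\}\bigr).
\]
The letter $\kappa$ denotes a sufficiently large problem-dependent constant, which may change between occurrences.\footnote{Every constant in the proof of Theorem~\ref{thm:main} is polynomial in the following: the dimensions; $D,\Gamma,\zeta,\Phi(A)$; the norms of $A^{\pm1},B,C,Q,R^{\pm1}$; the noise levels, the regularizer $\lambda$ and their reciprocals; the constant in \eqref{eq:H}; and the reciprocals of $1-\rho(A)$, $1-\gamma$ and the $n$th singular values of the $n$-step observability and controllability matrices of $(\bar A,[F\ B],C)$. The original thresholds depend on quantities of the same kinds.} It never depends on $T$, $H$, $\delta$, or the quantities $T_w$, $\beta$, $\sigma_c$ and $i$ introduced below. Both $a\lesssim b$ and $a=\OO(b)$ mean $\|a\|\le\kappa b$, and \emph{small} means at most $1/\kappa$. The notation $\tilde\OO$ also hides powers of $\ell$ and $\beta$.

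\section{Adaptive Control via \Alg}

Algorithm~\ref{alg} restates \Alg. After a warm-up with Gaussian inputs, it runs in epochs that start at the times $t_i=2^iT_w\le T$ and stop at the horizon. Its components are described in the three subsections below. As in the original, the history length satisfies
\begin{equation}\label{eq:H}
H\ge2n+1,\qquad \upsilon^H\lesssim T^{-2},
\end{equation}
so $H$ of order $\log T$ is enough.

\begin{algorithm}[h]
\caption{\Alg \citep{lale2020adaptive}}\label{alg}
\begin{algorithmic}[1]
\STATE For $0\le t<T_w$, apply independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$
\FOR{$i=0,1,\dots$}
\STATE Compute the least-squares estimate $\hM_i$ from the data before time $t_i$
\STATE Compute $\hat\Theta_i$ from $\hM_i$ by \Sys, and a confidence set $\mathcal C_i$ around it
\STATE Choose $\tilde\Theta_i\in\mathcal C_i\cap\mathcal S$ with optimal cost within $1/T$ of the infimum over this set
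\STATE Run the optimal controller of $\tilde\Theta_i$ for $t_i\le t<t_{i+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The parameter $\sigma_c$ is defined as follows. Let $G_0,G_1,\dots$ be the impulse response from $(w_{t-1},z_t)$ to $(y_t,u_t)$ under the optimal controller. Let $\Gcl$ be the matrix of $H\times2H$ blocks whose $(j,k)$ block is $G_{k-j}$ if $0\le k-j<H$, and zero otherwise. \citet{lale2020adaptive} require that
\begin{equation}\label{eq:sigma}
\Gcl\text{ has full row rank and }\sigma_{\min}(\Gcl)>\sigma_c>0.
\end{equation}
Their main result, Theorem 3.1 of their paper, is part (ii) below.

\begin{theorem}[Regret Upper Bound]\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Run \Alg with $H$ as in \eqref{eq:H} and confidence radii as in \eqref{eq:radii}, and put $T_0=\kappa\beta^2\ell^4$.
\begin{enumerate}
\item[(i)] If $T_w\ge T_0$, then with probability at least $1-4\delta$,
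\[
\reg(T)\le\kappa\bigl(\ell\,T_w+\beta^2\ell^3\,T/T_w\bigr).
\]
\item[(ii)] If $T_w=\lceil\max\{T_0,\sqrt T\}\rceil$, then with the same probability
\[
\reg(T)\le\tilde\OO(\sqrt T).
\]
For every $\sigma_c$ satisfying \eqref{eq:sigma}, this warm-up is at most $\mathrm{poly}(H,\log(T/\delta),\beta,1/\sigma_c)$.
\end{enumerate}
\end{theorem}

The factor $\beta$ only records how the radii are computed; Section~\ref{sec:sysid} lists its values for the original choices. Condition \eqref{eq:sigma} is needed only for the last sentence of the theorem, which follows from the next lemma.

\begin{lemma}[Size of the Closed-Loop Excitation Parameter]\label{lem:sigma}
If \eqref{eq:H} and \eqref{eq:sigma} hold, then $\sigma_c\lesssim\gamma^H$. Consequently $\sqrt T\lesssim(\kappa/\sigma_c)^q$, where $q=\log\upsilon/(4\log\gamma)$.
\end{lemma}

The proof is in Appendix~\ref{app:noise}. The degree $q$ depends on $\rho$ and $\upsilon$. This dependence disappears once $\gamma^H\le T^{-1/8}$, which \eqref{eq:H} permits with $H$ still of order $\log T$. Then $\sqrt T\lesssim\sigma_c^{-4}$, and $\sigma_c^{-4}$ is already a factor of the threshold $T_c$ in the original warm-up \citep[Appendix A.2]{lale2020adaptive}.

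The original $\tilde\OO$ counts $\sigma_c$ as a constant. Under that convention, part (i) and Lemma~\ref{lem:sigma} give $\tilde\OO(\sqrt T)$ regret for \emph{every} polynomial warm-up $T_w\ge T_0$.

\subsection{Learning the Truncated ARX Model}

Let $\phi_t$ be the column vector $(y_{t-1},u_{t-1},\dots,y_{t-H},u_{t-H})$. Let $\M=[M_0,\dots,M_{H-1}]$, where $M_k=C\bar A^k[F\ B]$. Unrolling \eqref{eq:pred} gives the autoregressive model with exogenous inputs (ARX)
\begin{equation}\label{eq:arx}
y_t=\M\phi_t+e_t+b_t,\qquad b_t=C\bar A^H\hat x_{t-H}.
\end{equation}
For a fixed $\lambda>0$, the algorithm computes
\[
V_i=\lambda I+\sum_{H\le t<t_i}\phi_t\phi_t^\top,\qquad \hM_i=\Bigl(\sum_{H\le t<t_i}y_t\phi_t^\top\Bigr)V_i^{-1}.
\]
Put $\mu_i=\min\{t_i,\sigma_{\min}(V_i)\}$. Let $\Bd(\tau)$ be the statement that
\[
\|\hat x_t\|+\|y_t\|+\|u_t\|\le\kappa_0\sqrt\ell\qquad\text{for all }t<\tau\text{ with }t\le T.
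\]
The constant $\kappa_0$ is fixed in Lemma~\ref{lem:track}, whose proof does not use the next two lemmas.

\begin{lemma}[Closed-Loop Identification]\label{lem:ls}
With probability at least $1-\delta$, we have $\|\hM_i-\M\|\lesssim\ell/\sqrt{\mu_i}$ for every $i$ for which $\Bd(t_i)$ holds.
\end{lemma}

\begin{lemma}[Persistence of Excitation in the Warm-Up]\label{lem:pe}
If $T_w\ge\kappa\ell^4$, then with probability at least $1-\delta$ we have $\mu_i\ge T_w/\kappa$ for every $i$.
\end{lemma}

These are proved in Appendices \ref{app:ls} and \ref{app:noise}, respectively.

\subsection{System Identification}\label{sec:sysid}

\Sys is a version of the method of \citet{ho1966}. Fix $d_1,d_2\ge n$ with $d_1+d_2+1=H$, and define the block Hankel matrices
\[
\Hk^-=[M_{j+k}],\qquad \Hk^+=[M_{j+k+1}],\qquad 0\le j<d_1,\quad 0\le k<d_2.
\]
Form $\hat\Hk^\pm$ from $\hM_i$ in the same way. (The original orders the columns differently, which does not affect the output.) Let $U\Lambda W^\top$ be the rank-$n$ truncated singular value decomposition of $\hat\Hk^-$, and put $\hat X=U\Lambda^{1/2}$ and $\hat Y=\Lambda^{1/2}W^\top$. \Sys returns $\hat\Theta_i=(\hat A,\hat B,\hat C,\hat L)$, where $\hat C$ is the first block row of $\hat X$, $[\hat F\ \hat B]$ is the first block column of $\hat Y$, and
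\[
\hat A=\hat X^\dagger\hat\Hk^+\hat Y^\dagger+\hat F\hat C,\qquad \hat L=\hat A^\dagger\hat F.
\]

\begin{lemma}[Confidence Set Construction]\label{lem:hk}
There is a constant $\kappa_1$ with the following property. If $\eta=\sqrt H\|\hM_i-\M\|$ is small, then $\|\hat\Theta_i-S_i\Theta\|\lesssim\eta$ for some $S_i$ with $\|S_i\|,\|S_i^{-1}\|\le\kappa_1$.
\end{lemma}

The proof, in Appendix~\ref{app:hk}, writes $S_i$ down explicitly. It is short because $S_i$ is not required to be orthogonal. We call a model \emph{$\epsilon$-accurate} if it is within $\epsilon$ of $S\Theta$ for some $S$ with $\|S\|,\|S^{-1}\|\le\kappa_1$.

The set $\mathcal C_i$ is a product of four spectral-norm balls centred at the components of $\hat\Theta_i$. We allow any radii whose maximum $r_i$ satisfies
\begin{equation}\label{eq:radii}
r_i\le\beta\bigl(\|\hM_i-\M\|+\mu_i^{-1/2}\bigr)\qquad\text{for a fixed }\beta\ge\sqrt H.
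\end{equation}
This covers each form of the radii in \citet{lale2020adaptive}:
\begin{itemize}
\item Their Theorem 3.4 uses constant multiples of $\sqrt H\|\hM_i-\M\|$, so $\beta\lesssim\sqrt H$.
\item Replacing the unknown error by the least-squares bound gives $\beta\lesssim\ell^{3/2}$.
\item Replacing it by the bound of order $t_i^{-1/2}$ in their Theorem 3.3 gives $\beta=\mathrm{poly}(\ell,1/\sigma_o,1/\sigma_c)$, where $\sigma_o$ is their open-loop analogue of $\sigma_c$.
\end{itemize}
In the first two cases our regret bound does not depend on $\sigma_o$ or $\sigma_c$ at all.

\subsection{Adaptive Control}

As in the original, a model is identified with its changes of basis when testing membership in $\mathcal S$ and evaluating the optimal cost. For small $\eta$, Lemma~\ref{lem:hk} shows that $\mathcal C_i\cap\mathcal S$ contains the true system when the radii are at least $\kappa\eta$. If the intersection is empty we set $\tilde\Theta_i=\hat\Theta_i$, so that no lower bound on the radii is needed.

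The controller of $\tilde\Theta_i=(\tilde A,\tilde B,\tilde C,\tilde L)$, with optimal feedback gain $\tilde K$, is
\begin{equation}\label{eq:ctrl}
\bar\xi_t=\xi_t+\tilde L(y_t-\tilde C\xi_t),\qquad u_t=-\tilde K\bar\xi_t,\qquad \xi_{t+1}=\tilde A\bar\xi_t+\tilde Bu_t.
\end{equation}
It starts from $\xi_{t_0}=0$. At later switches the state $\xi$ may be either carried over or reset to zero.

The upper bound uses only that $\tilde\Theta_i\in\mathcal C_i$. It therefore also holds when the search is restricted to models satisfying \eqref{eq:sigma}, as the original prescribes. The next lemma is proved in Appendix~\ref{app:track}.

\begin{lemma}[Perturbation of the Gain]\label{lem:gain}
If $\|\tilde\Theta-\Theta\|\le\epsilon$ and $\epsilon$ is small, then $\|\tilde K-K\|\lesssim\epsilon$.
\end{lemma}

\section{Regret Analysis of \Alg}

Two more lemmas are needed. The first shows that accurate models keep the signals bounded and the input error small. The second expresses the regret through the input error. They are proved in Appendices \ref{app:track} and \ref{app:regret}.

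\begin{lemma}[Boundedness and Input Error]\label{lem:track}
There is a constant $\kappa_0$ such that, for $T_w\ge\kappa$, the following holds with probability at least $1-\delta$. The statement $\Bd(t_0)$ is true. Moreover, whenever $\tilde\Theta_j$ is $\epsilon_j$-accurate with $\epsilon_j$ small for all $j\le i$, the statement $\Bd(t_{i+1})$ is true and
\[
\sum_{t\text{ in epoch }i}\|v_t\|^2\lesssim\ell\,(1+t_i\epsilon_i^2).
\]
\end{lemma}

\begin{lemma}[Regret Decomposition]\label{lem:regret}
We have $J_*=\Tr\bigl((Q+L^\top(P-C^\top QC)L)\Sigma_e\bigr)$. With probability at least $1-\delta$, the statement $\Bd(T+1)$ implies
\[
\reg(T)=\sum_{t=0}^Tv_t^\top\Psi v_t+\OO(\ell\sqrt T).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the intersection of the events in Lemmas \ref{lem:ls}, \ref{lem:pe}, \ref{lem:track} and \ref{lem:regret}. We argue by induction on the epoch, starting from $\Bd(t_0)$. Given $\Bd(t_i)$, Lemmas \ref{lem:ls} and \ref{lem:pe} together with \eqref{eq:radii} give
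\[
\sqrt H\|\hM_i-\M\|+r_i\lesssim\beta\ell/\sqrt{\mu_i}\lesssim\beta\ell/\sqrt{T_w},
\]
which is small because $T_w\ge T_0$. By Lemma~\ref{lem:hk}, the model $\tilde\Theta_i$ is $\epsilon_i$-accurate with $\epsilon_i\lesssim\beta\ell/\sqrt{\mu_i}$. Lemma~\ref{lem:track} then gives $\Bd(t_{i+1})$, which closes the induction.

In the warm-up, $\|v_t\|^2\lesssim\ell$ by $\Bd(t_0)$. Lemmas \ref{lem:track} and \ref{lem:regret}, with $\mu_i\le t_i$, now yield
\begin{equation}\label{eq:general}
\reg(T)\le\kappa\Bigl(\ell\sqrt T+\ell\,T_w+\beta^2\ell^3\sum_i\frac{t_i}{\mu_i}\Bigr).
\end{equation}
Since $\mu_i\ge T_w/\kappa$, $\sum_it_i\le2T$ and $\sqrt T\le T_w+T/T_w$, part (i) follows. Part (ii) follows from (i) and Lemma~\ref{lem:sigma}.
\end{proof}

By \eqref{eq:general}, the warm-up $T_0$ would suffice if $\mu_i$ grew linearly in $t_i$ at a rate independent of $T$. The next result, proved in Appendix~\ref{app:lower}, shows that optimism does not produce such growth. It is not part of the proof of Theorem~\ref{thm:main}.

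\begin{proposition}[A Short Warm-Up Does Not Suffice]\label{prop:lower}
There is a scalar system $\Theta$ with the following property. Let all four radii equal $\beta/\sqrt{\mu_i}$ with $\beta\ge\kappa\ell^{3/2}$, and let $T_0\le T_w\le T/2$. Then there is a two-element set $\mathcal S$, satisfying Assumptions \ref{as:1}--\ref{as:3} with constants independent of $T$ and $T_w$, for which, with probability at least $1-5\delta$,
\[
\reg(T)\ge\frac{T}{\kappa T_w}-\kappa\ell\sqrt T.
\]
\end{proposition}

\section{Related Works}

The algorithm and the statement of the main theorem are due to \citet{lale2020adaptive}. The completion of squares in Lemma~\ref{lem:regret} is classical \citep{astrom1970}. \citet{ziemann2022} use its expected form to represent LQG regret in their lower bounds.

The closest idea to ours is the result of \citet{mania2019} that a certainty-equivalent LQG controller has excess cost quadratic in the model error. They treat the stationary cost of a fixed controller with $Q\succ0$. Lemmas \ref{lem:track} and \ref{lem:regret} are a pathwise version that allows switching and $Q\succeq0$, and they use the same triangular closed-loop structure. The fixed-point proof of Lemma~\ref{lem:gain} follows \citet{konstantinov1993} and \citet{mania2019}. Balancing exploration against a squared error is also known. \citet{simchowitz2020} do so for strongly convex costs, and \citet{athrey2023} for certainty equivalence with added noise. The latter proof builds on the identification results of \citet{lale2020adaptive} and on the bound of \citet{mania2019}. \citet{liu2026} classifies expected minimax regret on affine families of systems, using a different algorithm.

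On the identification side, Lemma~\ref{lem:ls} is the standard argument of \citet{abbasi2011improved}, which \citet{lale2020log} applied to the predictor form. \citet{jedra2020} used the Hanson--Wright inequality for Gram matrices of stable systems, as we do in Lemma~\ref{lem:pe}. The usual analysis of the Ho--Kalman method, due to \citet{oymak2018}, aligns the factors by an orthogonal matrix. Our use of a non-orthogonal basis built from the estimated singular vectors is borrowed from spectral learning of hidden Markov models \citep{hsu2012}.

Loss of identifiability under optimal feedback is an old observation \citep{polderman1986}. \citet{ziemann2022} and \citet{athrey2023} question whether the optimal LQG controller is persistently exciting; see also the survey of \citet{tsiamis2022}. Lemma~\ref{lem:sigma} and Proposition~\ref{prop:lower} make this concern quantitative for \Alg.

\section{Conclusion}

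The regret bound for \Alg follows from the accuracy reached in the warm-up and from the fact that input errors are paid for quadratically. The argument applies to any choice of model in the confidence set. It does not show that optimism explores efficiently, and Proposition~\ref{prop:lower} shows that with norm-ball confidence sets it need not. We leave open whether optimism over confidence sets adapted to the shape of $V_i$ attains $\tilde\OO(\sqrt T)$ regret after a polylogarithmic warm-up.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

Appendices \ref{app:noise}--\ref{app:regret} prove the lemmas behind Theorem~\ref{thm:main}, and Appendix~\ref{app:lower} proves Proposition~\ref{prop:lower}. The two cited inequalities are stated in Appendix~\ref{app:tech}. We use the fact that the norm of a block Toeplitz matrix is at most the sum, over its block diagonals, of the norm of the block on that diagonal.

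\section{Noise Evolution and Excitation}\label{app:noise}

\subsection{Open Loop, Proof of Lemma~\ref{lem:pe}}

Let $f=(y_t,u_t)_{t<T_w}$ and $g=(e_t,u_t)_{t<T_w}$. By \eqref{eq:innov} and \eqref{eq:pred},
\[
y_t=e_t+\sum_{k<t}CA^k(Bu_{t-1-k}+Fe_{t-1-k}),\qquad
e_t=y_t-\sum_{k<t}C\bar A^k(Bu_{t-1-k}+Fy_{t-1-k}).
\]
So the map $g\mapsto f$ and its inverse are block Toeplitz with norm $\OO(1)$. The vector $g$ is centred Gaussian with covariance between $I/\kappa$ and $\kappa I$, and hence the same is true of $f$.

For $H\le t<T_w$ the vector $\phi_t$ is a subvector of $f$, so $\mathbb EV_0\succeq(T_w-H)I/\kappa$. Each entry of $V_0-\lambda I$ has the form $f^\top Wf$, where $W$ is a zero--one matrix with at most $T_w$ ones. Theorem~\ref{thm:hw} and a union bound over the $(m+p)^2H^2$ entries give
\[
\|V_0-\mathbb EV_0\|_F\lesssim H\ell\sqrt{T_w}\le\ell^2\sqrt{T_w}
\]
with probability at least $1-\delta$. For $T_w\ge\kappa\ell^4$, it follows that $V_i\succeq V_0\succeq T_wI/\kappa$. Finally, $t_i\ge T_w$. \qed

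\subsection{Closed Loop, Proof of Lemma~\ref{lem:sigma}}

Under the optimal controller $v_t=0$. The recursion \eqref{eq:err} contracts by $\upsilon$ and drives \eqref{eq:closed}, which contracts by $\rho$. Hence $\|G_k\|\lesssim\gamma^k$.

Let $\mathcal G$ have the same size as $\Gcl$, with $(j,k)$ block $G_{k-j}$ for \emph{all} $k\ge j$ and zero otherwise. Each column of $\mathcal G$ consists of $H$ consecutive pairs $(y,u)$ from a trajectory of the optimal closed loop. In such a window, the inputs are a fixed linear function of the $H$ outputs and of the $n$-dimensional filter state at the start of the window. Therefore
\[
\operatorname{rank}\mathcal G\le mH+n<(m+p)H.
\]
Take a unit vector $a$ with $a^\top\mathcal G=0$. By \eqref{eq:sigma},
\[
\sigma_c<\|a^\top\Gcl\|\le\|\Gcl-\mathcal G\|\le\sum_{k\ge H}\|G_k\|\lesssim\gamma^H.
\]
Then \eqref{eq:H} gives $\sqrt T\lesssim\upsilon^{-H/4}=\gamma^{-qH}\le(\kappa/\sigma_c)^q$. \qed

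\section{System Identification, Proof of Lemma~\ref{lem:ls}}\label{app:ls}

By \eqref{eq:arx}, with sums over $H\le t<t_i$,
\[
(\hM_i-\M)V_i^{1/2}=\Bigl(\sum e_t\phi_t^\top\Bigr)V_i^{-1/2}+\Bigl(\sum b_t\phi_t^\top\Bigr)V_i^{-1/2}-\lambda\M V_i^{-1/2}.
\]
Under $\Bd(t_i)$ we have $\log\det(V_i/\lambda)\le(m+p)H\log(1+\kappa TH\ell)\lesssim\ell^2$. Theorem~\ref{thm:sn}, applied to each coordinate of $e_t$ with failure probability $\delta/m$, bounds the first term by $\OO(\ell)$ for all such $i$ at once.

The matrix with columns $V_i^{-1/2}\phi_t$ has norm at most one. So the second term has norm at most $(\sum\|b_t\|^2)^{1/2}\lesssim\upsilon^H\sqrt{T\ell}\lesssim\ell$. The third has norm at most $\sqrt\lambda\|\M\|\lesssim1$. The claim follows because $\|V_i^{-1/2}\|\le\mu_i^{-1/2}$. \qed

\section{Confidence Set Construction, Proof of Lemma~\ref{lem:hk}}\label{app:hk}

Let $X$ have block rows $C\bar A^j$ for $j<d_1$, and let $Y$ have block columns $\bar A^k[F\ B]$ for $k<d_2$. Then $\Hk^-=XY$ and $\Hk^+=X\bar AY$. Since $\|\bar A\|\le\upsilon$, we have $\|X\|,\|Y\|\lesssim1$. Replacing $A$ by $A-FC$ preserves observability from $C$ and controllability from $F$. As $d_1,d_2\ge n$, it follows that $\sigma_n(\Hk^-)\ge\sigma_n(X)\sigma_n(Y)\ge1/\kappa$.

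Each block row of $\hat\Hk^\pm-\Hk^\pm$ is a submatrix of $\hM_i-\M$, so $\|\hat\Hk^\pm-\Hk^\pm\|\le\eta$. By Weyl's inequality, $\|\hat X^\dagger\|=\|\hat Y^\dagger\|=\sigma_n(\hat\Hk^-)^{-1/2}\lesssim1$. Thus the $n\times n$ matrices
\[
S=\hat X^\dagger X,\qquad S'=Y\hat Y^\dagger
\]
have norm $\OO(1)$. The singular value decomposition gives the exact identities
\[
\hat Y=\hat X^\dagger\hat\Hk^-,\qquad \hat X=\hat\Hk^-\hat Y^\dagger,\qquad I=\hat X^\dagger\hat\Hk^-\hat Y^\dagger.
\]
Substituting $\hat\Hk^-=XY+\OO(\eta)$ and $\hat\Hk^+=X\bar AY+\OO(\eta)$, we obtain
\begin{align*}
\hat Y&=SY+\OO(\eta), & \hat X&=XS'+\OO(\eta),\\
I&=SS'+\OO(\eta), & \hat X^\dagger\hat\Hk^+\hat Y^\dagger&=S\bar AS'+\OO(\eta).
\end{align*}
For small $\eta$, the third relation shows that $S$ is invertible, with $S^{-1}=S'(SS')^{-1}=S'+\OO(\eta)$. The other three then show that $\hat F$, $\hat B$, $\hat C$ and $\hat A$ are within $\OO(\eta)$ of $SF$, $SB$, $CS^{-1}$ and $S(\bar A+FC)S^{-1}=SAS^{-1}$, respectively. Since $A$ is invertible, so is $\hat A$, and
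\[
\hat L=\hat A^{-1}\hat F=SA^{-1}F+\OO(\eta)=SL+\OO(\eta).
\]
Take $S_i=S$. \qed

\section{Boundedness of the Output and State Estimation}\label{app:track}

\subsection{Proof of Lemma~\ref{lem:gain}}

For $Z\succeq0$, let $\mathcal R(Z)\succeq0$ be the right side of \eqref{eq:dare} with $(\tilde A,\tilde B,\tilde C,Z)$ in place of $(A,B,C,P)$. Put $K_Z=(R+\tilde B^\top Z\tilde B)^{-1}\tilde B^\top Z\tilde A$. The derivative of $\mathcal R$ at $Z$ is
\[
\Delta\mapsto(\tilde A-\tilde BK_Z)^\top\Delta(\tilde A-\tilde BK_Z).
\]
Let $s=\|\mathcal R(P)-P\|/(1-\gamma^2)$, so that $s\lesssim\epsilon$. On the closed convex set $\{Z\succeq0:\|Z-P\|\le s\}$ we have $K_Z=K+\OO(\epsilon)$, and hence $\|\tilde A-\tilde BK_Z\|\le\rho+\OO(\epsilon)\le\gamma$. So $\mathcal R$ is a $\gamma^2$-contraction on this set, and by the choice of $s$ it maps the set into itself. Its fixed point $Z$ is the stabilizing Riccati solution for $\tilde\Theta$. Therefore $\tilde K=K_Z=K+\OO(\epsilon)$. \qed

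\subsection{Proof of Lemma~\ref{lem:track}}

By Gaussian tail bounds, with probability at least $1-\delta$ all $e_t$ with $t\le T$ and all warm-up inputs are $\OO(\sqrt\ell)$. The rest of the proof is deterministic. Since $\sum_k\|A^k\|\lesssim1$, equation \eqref{eq:innov} gives $\|\hat x_t\|\lesssim\sqrt\ell$ for $t\le t_0$, and $\Bd(t_0)$ follows.

\emph{Within an epoch.} Let $S_j$ be the change of basis for which $\tilde\Theta_j$ is $\epsilon_j$-accurate. In epoch $j$, replace $\tilde\Theta_j$ by $S_j^{-1}\tilde\Theta_j$ and $\xi_t$ by $S_j^{-1}\xi_t$. This leaves the inputs unchanged. By Lemma~\ref{lem:gain}, all five matrices in \eqref{eq:ctrl} are now within $\OO(\epsilon_j)$ of the true ones. Put
\[
d_t=\xi_t-\hat x_t,\qquad N_t=\|\hat x_t\|+\omega\|d_t\|,\qquad \omega=1+\frac{\|BK(I-LC)\|}{\gamma-\upsilon}.
\]
The signals $\xi_t$, $y_t$ and $u_t$ are $\OO(N_t+\sqrt\ell)$. Replace the matrices in \eqref{eq:ctrl} by the true ones, and compare with \eqref{eq:pred} and the definition of $v_t$. This gives
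\begin{equation}\label{eq:d}
d_{t+1}=\bar Ad_t+\OO\bigl(\epsilon_j(N_t+\sqrt\ell)\bigr),\qquad
v_t=-K(I-LC)d_t+\OO\bigl(\epsilon_j(N_t+\sqrt\ell)\bigr).
\end{equation}
By \eqref{eq:closed}, \eqref{eq:d} and the choice of $\omega$, for small $\epsilon_j$,
\[
N_{t+1}\le\gamma N_t+\kappa\epsilon_jN_t+\kappa\sqrt\ell\le\tfrac{1+\gamma}{2}N_t+\kappa\sqrt\ell.
\]

\emph{Across epochs.} At a switch, $\xi$ becomes $0$ or $S_{j+1}^{-1}S_j\xi$, so $N$ is multiplied by at most a constant. Every completed epoch lasts at least $T_w\ge\kappa$ steps, and therefore $N_{t_{j+1}}\le\frac12N_{t_j}+\kappa\sqrt\ell$. Since $N_{t_0}\lesssim\sqrt\ell$, we get $N_t\lesssim\sqrt\ell$ throughout epochs $0,\dots,i$, with a constant independent of $i$. This fixes $\kappa_0$ and proves $\Bd(t_{i+1})$.

Now \eqref{eq:d} gives $\|d_t\|+\|v_t\|\lesssim\sqrt\ell\,(\upsilon^{t-t_i}+\epsilon_i)$ in epoch $i$. Squaring and summing over its at most $t_i$ steps completes the proof. \qed

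\section{Regret Decomposition, Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $P_0=P-C^\top QC$. By \eqref{eq:dare}, for all $x$ and $u$,
\[
u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top P_0x+(u+Kx)^\top\Psi(u+Kx).
\]
Take $x=\hat x_t+Le_t$ and $u=u_t$, so that $Ax+Bu=\hat x_{t+1}$ and $u+Kx=v_t$. Adding $y_t^\top Qy_t$ to both sides, with $y_t=C\hat x_t+e_t$, gives
\begin{equation}\label{eq:identity}
c_t=v_t^\top\Psi v_t+\bigl(\hat x_t^\top P\hat x_t-\hat x_{t+1}^\top P\hat x_{t+1}\bigr)+2\hat x_t^\top W_1e_t+e_t^\top W_2e_t,
\end{equation}
where $W_1=C^\top Q+P_0L$ and $W_2=Q+L^\top P_0L$. This identity holds for every policy. For the optimal one, $v_t=0$ and $\mathbb E\|\hat x_t\|^2$ is bounded by \eqref{eq:closed}. Averaging \eqref{eq:identity} then gives $J_*=\mathbb E\,e_t^\top W_2e_t=\Tr(W_2\Sigma_e)$.

Now sum \eqref{eq:identity} over $0\le t\le T$ for \Alg, assuming $\Bd(T+1)$. We apply the cited inequalities $m+1$ times, each with failure probability $\delta/(m+1)$.
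\begin{itemize}
\item The bracket telescopes to $-\hat x_{T+1}^\top P\hat x_{T+1}$, which is $\OO(\ell)$ by \eqref{eq:pred}.
\item For each $k\le m$, apply Theorem~\ref{thm:sn} with $\lambda=1$, the scalar regressors $(W_1^\top\hat x_t)_k$ and the noise $(e_t)_k$. The squared regressors sum to $\OO(T\ell)$, so $\sum_t\hat x_t^\top W_1e_t=\OO(\ell\sqrt T)$.
\item Theorem~\ref{thm:hw} with $f=(e_0,\dots,e_T)$ gives $\sum_t(e_t^\top W_2e_t-J_*)=\OO(\ell\sqrt T)$. \qed
\end{itemize}

\section{Regret with a Short Warm-Up, Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\emph{The example.} Take $(A,B,C)=(\frac12,b,1)$ with $b>0$, and $Q=R=\sigma_w=\sigma_z=1$. Then $L\in(0,1)$ and $\Sigma_e$ do not depend on $b$, and the assumptions hold with $\rho=\upsilon=\frac12$. Moreover,
\[
P=1+\frac{P}{4(1+b^2P)},\qquad K=2b(P-1),\qquad J_*=\Sigma_e\bigl(1+L^2(P-1)\bigr).
\]
Near $b=0$ the solution is analytic, with $P=\frac43-\frac{16}{27}b^2+\OO(b^4)$. So we can fix $b>0$ at which $dJ_*/db<0$ and $dK/db>0$. Let $\Theta$ be this system. Let $\Theta'$ have $b+\theta$ in place of $b$, where $\theta=T_w^{-1/2}$, and put $\mathcal S=\{\Theta,\Theta'\}$. Since $\theta$ is small and $\theta^2\ge1/T$,
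\[
K'-K\ge\theta/\kappa,\qquad J_*(\Theta)-J_*(\Theta')\ge\theta/\kappa>1/T.
\]

\emph{The algorithm always chooses $\Theta'$.} Work on the event used in the proof of Theorem~\ref{thm:main}, and suppose that $\Theta'$ was chosen in all epochs before $i$. Whenever $t-1$ and $t$ lie in the same one of these epochs, \eqref{eq:ctrl} gives
\[
u_t=(1-L)\bigl(\tfrac12-(b+\theta)K'\bigr)u_{t-1}-K'Ly_t,
\]
whatever basis is used. So some unit vector $a$ with at most three nonzero entries is orthogonal to all but at most $T_w+i$ of the vectors $\phi_t$ in $V_i$. For the exceptions, $(a^\top\phi_t)^2\lesssim\ell$. As $i\lesssim\ell\le T_w$, we get $\mu_i\le a^\top V_ia\lesssim\ell\,T_w$, that is, $\theta\lesssim\sqrt{\ell/\mu_i}$. Lemmas \ref{lem:ls} and \ref{lem:hk} now give
\[
\|\hat\Theta_i-S_i\Theta'\|\lesssim\ell^{3/2}/\sqrt{\mu_i}+\theta\lesssim\ell^{3/2}/\sqrt{\mu_i}.
\]
Since $\beta\ge\kappa\ell^{3/2}$, the set $\mathcal C_i$ contains $S_i\Theta'$, and optimism selects $\Theta'$ in epoch $i$ too.

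\emph{This choice is costly.} At a step that uses $\Theta'$, the input error $v_t$ equals $(K-K')Le_t$ plus an $\mathcal F_{t-1}$-measurable term. Given $\mathcal F_{t-1}$, it is therefore Gaussian with standard deviation $s=(K'-K)L\sqrt{\Sigma_e}\ge\theta/\kappa$. Whatever its mean, $|v_t|\ge s/2$ with conditional probability at least $\frac12$.

By Azuma's inequality, with probability at least $1-\delta$ the number of steps with $|v_t|\ge s/2$ is at least half the number of steps that use $\Theta'$, minus $\sqrt{2T\ell}$. On the event above, this is at least $T/4-\sqrt{2T\ell}\ge T/8$. Hence $\sum_t\Psi v_t^2\ge T/(\kappa T_w)$, and Lemma~\ref{lem:regret} completes the proof. \qed

\section{Technical Theorems}\label{app:tech}

\begin{theorem}[{Self-normalized bound, \citealp[Theorem 1]{abbasi2011improved}}]\label{thm:sn}
Let $(\mathcal F_t)$ be a filtration. Let $X_t\in\R^d$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t\in\R$ be $\mathcal F_t$-measurable with conditional law $\mathcal N(0,\sigma^2)$ given $\mathcal F_{t-1}$. For $\lambda>0$, put $V(\tau)=\lambda I+\sum_{t\le\tau}X_tX_t^\top$. With probability at least $1-\delta$, for all $\tau$,
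\[
\Bigl\|V(\tau)^{-1/2}\sum_{t\le\tau}\eta_tX_t\Bigr\|^2\le\sigma^2\bigl(\log\det(V(\tau)/\lambda)+2\log(1/\delta)\bigr).
\]
\end{theorem}

\begin{theorem}[{Hanson--Wright inequality, \citealp[Theorem 1.1]{rudelson2013}}]\label{thm:hw}
Let $f$ be a centred Gaussian vector with covariance $\Lambda$, and let $W$ be a fixed square matrix. For an absolute constant $c$, with probability at least $1-\delta$,
\[
|f^\top Wf-\mathbb Ef^\top Wf|\le c\,\|\Lambda\|\,\|W\|_F\log(2/\delta).
\]
\end{theorem}

This form follows by applying the cited theorem to $\Lambda^{1/2}W\Lambda^{1/2}$ and bounding its spectral norm by its Frobenius norm.

\end{document}
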